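# Uniqueness of the Algorithmic-Information Hierarchy for Strict, Solid, Interpolating Scales of Signal Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— Böck, Boche, and Fitzek constructed two hierarchies of digital signal representations and described them as dual. One is graded by the smoothness of functions in the Wiener algebra, the other by the $\ell^p$-decay of sequences. We prove that a single bijection translates, for all rational $\omega\geq0$ at once, programs of smoothness level $\omega$ into $\ell^{1+1/\omega}$-programs and back. More generally, consider any computable increasing scale of solid norms on complex sequences that has a weakest level. Its hierarchy is isomorphic to the Wiener hierarchy with the same levels if and only if two conditions hold: no higher norm is equivalent to the weakest one, and Ehrling's interpolation inequality holds with computable constants. The isomorphisms we construct are nonlinear and act on computable signals only. For the complete Banach spaces, the corresponding statement is false.

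## I. INTRODUCTION

A digital twin stores a physical signal as a program. What can be verified about the signal depends on the error guarantee that this program provides. Böck, Boche, and Fitzek [1] made this dependence precise for the weighted Wiener algebras $\mathbb{A}^\omega$ and the sequence spaces $\ell^p$. In both families, a guarantee in a stronger norm carries strictly more *algorithmic information*. They call the resulting hierarchies dual: the orders are reversed, and the critical exponents have complementary arithmetical complexity.

This raises the question whether each class of signals has a hierarchy of its own. We answer it for computable increasing scales of *solid* norms on complex sequences, that is, norms that grow with the absolute values of the coefficients. Such a scale, with a weakest level, yields the Wiener hierarchy exactly when it is *strict* and *interpolating* (Definition 3 and Theorem 1). In particular, the duality of [1] is induced by an isomorphism (Corollary 1).

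Classical topology rules out such a theorem for the complete spaces. The unit ball of $\mathbb{A}^\omega$, $\omega>0$, is relatively compact in $\mathbb{A}^0$, whereas no ball of $\ell^p$ is relatively compact in the supremum norm. Hence no bijection is a homeomorphism at both levels. Classical positive results concern a single topology. Examples are Kadec's theorem that all separable infinite-dimensional Banach spaces are homeomorphic [2], and the work of Dijkstra and Mogilski on systems of Lebesgue spaces inside one ambient space [3].

Computable points behave differently, as Orevkov's fixed-point-free map of the square [4] and Manukyan's non-intersecting diagonal curves (see [5, Theorem 1.2]) show. Kihara [6] proved that every Polish space embeds into $\mathbb{R}^3$ if weak König's lemma fails, and asked about homeomorphisms between Euclidean spaces. Our argument requires bijections that reduce infinite dimension to two while nearly preserving a prescribed function. Theorem 2 provides them.

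We also use Pełczyński's decomposition method and the Bartle–Graves idea of splitting a space along a nonlinear section [2], the singular coverings of Zaslavskii and Ceitin [7], and the finite-injury method [8]. The matching of connected pieces in Section V is inspired by the theory of Nöbeling spaces [9].

*A. Notation, Nomenclature and General Remarks*

Throughout, $I\subseteq\mathbb{Q}_{\geq0}$ is a decidable set of *levels* with $0\in I$. We fix a computable sequence of finite sets $\{0\}=I_0\subseteq I_1\subseteq\cdots$ with union $I$ and $|I_n|\leq n+1$.

We denote the finitely supported complex sequences by $c_{00}$ and the unit sequences by $e_m$. The map $P_m$ keeps the first $m$ coordinates of a sequence and sets the others to zero. Absolute values of sequences, and inequalities between them, are coordinatewise. As in [1], $\ell^\infty$ denotes the null sequences with the supremum norm. Open and closed balls are written $B(a,r)$ and $\bar B(a,r)$. We put
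$$\phi(t):=\min\{1,\max\{0,t-1\}\}.$$
Convergence is *effective* if it has a computable modulus.

## II. MOTIVATION: COMPARING ENTIRE HIERARCHIES

A *numbering* of a set is a partial surjection from $\mathbb{N}$ onto it. The preimages of an element are its *realizers*. A map between numbered sets is *computable* if an algorithm turns every realizer of an argument into a realizer of its value. An *isomorphism* is a bijection that is computable in both directions.

**Definition 1** (Hierarchy)**.** *A* hierarchy $\mathcal{H}$ *over $I$ is a family of numbered sets $H^\omega\subseteq H^0$, $\omega\in I$. A* morphism *$\mathcal{H}\to\mathcal{K}$ is a map $\Phi:H^0\to K^0$ for which one algorithm, given $\omega$ and an $\omega$-realizer of $x$, returns an $\omega$-realizer of $\Phi(x)$. We write $\mathcal{H}\cong\mathcal{K}$ if there is a bijective morphism whose inverse is a morphism. Products are formed levelwise.*

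The examples of [1] are as follows. An $\omega$-realizer of
$$f(t)=x_0+\sum_{m\geq1}\big(x_{2m}\cos mt+x_{2m-1}\sin mt\big)$$
consists of a program for the real coefficients and a program for a modulus of convergence of $\sum_m m^\omega|z_m|$, where $z_m=x_{2m}+\jmath x_{2m-1}$. This defines the numbering $\mathsf{N}_{\mathbb{A},\omega}$ of the set $\mathbb{A}^\omega_\mu$. We call the family of these sets, for $\omega\in I$, the *Wiener hierarchy* $\mathcal{A}_I$. Likewise, $\mathsf{N}_{\ell,p}$ describes an element of $\ell^p_\mu$ by its complex coordinates and a modulus for its $\ell^p$-tails.

Call a property *verifiable at level $\omega$* if some algorithm, given an $\omega$-realizer, halts exactly when the realized object has the property. The least trivial forms of GO and NO-GO integrity in [1] ask for particular properties to be verifiable. An isomorphism of hierarchies preserves verifiability in both directions and at all levels simultaneously. It therefore identifies the entire structure of algorithmic information of two signal classes.

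## III. BACKGROUND: COMPUTABLE ANALYSIS

We refer to [10] for general background. An *effective Banach space* $X$ is a real Banach space with a sequence whose rational linear combinations, the *rational vectors*, are dense and have uniformly computable norms. Complex spaces are regarded as real ones. A realizer of $x$ is a program that, on input $k$, returns a rational vector within $2^{-k}$ of $x$. The points that have realizers form the set $X_\mu$. We use two classical facts.

- *Ceitin's theorem* [11]. A computable map defined on the computable points of a complete computable metric space, with values in a computable metric space, is effectively continuous: from a point and $\epsilon>0$ one can compute a corresponding $\delta>0$. Applied to disjoint unions, this is uniform over computable families of spaces and maps.
- *Singular coverings* [7]. Uniformly in $X$ and $j$, one can enumerate open balls that cover $X_\mu$ and whose radii sum to at most $2^{-j}$. Indeed, enumerate $B(c,2^{-j-l-1})$ whenever the $l$th program returns $c$ on input $j+l+2$.

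An open set is *effectively open* if it is the union of a computable sequence of balls. We call a map between effective Banach spaces *regular* if it is Lipschitz, with a known constant, and computable on computable points. A *deformation* of $X$ is a regular bijection $X\to X$ with regular inverse. Examples are the *radial deformations* $x\mapsto\psi(\|x\|)x/\|x\|$, where $\psi$ is an increasing, rational, piecewise linear bijection of $[0,\infty)$ with finitely many pieces.

**Lemma 1.** *Let $X$ be an effective Banach space of dimension at least two, and let $O\subseteq X$ be open and connected.*

1) *Let $K\subseteq N\subseteq O$ with $K$ closed and $N$ open. If $N\setminus K$ is nonempty and connected, so is $O\setminus K$.*
2) *Let $O$ be effectively open. Given two $m$-tuples of distinct computable points of $O$, one can compute a deformation that carries the first to the second and is the identity outside $O$.*

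*Proof (Lemma 1).*

*Statement 1.* Suppose $O\setminus K$ is the disjoint union of open sets $A\supseteq N\setminus K$ and $A'$. Then $O$ is the disjoint union of $A\cup N$ and $A'$, so $A'$ is empty.

*Statement 2.* If $\|p'-p\|<\rho/2$, the map
$$x\mapsto x+\max\{0,1-\|x-p\|/\rho\}(p'-p)$$
is the identity plus a $\frac12$-Lipschitz map. It is therefore a deformation. It sends $p$ to $p'$ and is the identity outside $B(p,\rho)$.

Move the points one at a time, each time working in $O$ minus the targets already reached. This set is connected and effectively open. By compactness of paths, a finite chain of such moves within it reaches the next target. We find one by search. □

## IV. THE ALGORITHMIC-INFORMATION HIERARCHY OF A SOLID SCALE

**Definition 2** (Solid scale)**.** *A* solid scale *over $I$ is a family of norms $\|\cdot\|_\omega$, $\omega\in I$, on $c_{00}$ that are uniformly computable on rational vectors and satisfy*

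- *$\|x\|_\omega\leq\|y\|_\omega$ whenever $|x|\leq|y|$;*
- *$\|x\|_\tau\leq\|x\|_\omega$ whenever $\tau<\omega$.*

*We regard the completions $E^\omega$ as sequence spaces. The sets $E^\omega_\mu$ form the* hierarchy of the scale.

By solidity, an $\omega$-realizer of $x$ is equivalent to a program for its coordinates together with a modulus for $\|x-P_mx\|_\omega\to0$.

**Definition 3** (Strict, interpolating)**.** *A solid scale is* strict *if no $\|\cdot\|_\omega$ with $\omega>0$ is equivalent to $\|\cdot\|_0$. It is* interpolating *if, from levels $\tau<\omega$ and a rational $\epsilon>0$, one can compute $C\geq0$ such that Ehrling's inequality holds:*
$$\|x\|_\tau\leq\epsilon\|x\|_\omega+C\|x\|_0\qquad(x\in c_{00}).\tag{1}$$

The norms $\sum_{m\geq1}m^\omega|z_m|$ are strict and interpolating. So are the norms of $\ell^{p(\omega)}$, for every computable strictly decreasing $p:I\to\mathbb{Q}_{\geq1}\cup\{\infty\}$ with $p(0)=\infty$. In that case, (1) follows from Young's inequality and
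$$\|x\|_{\ell^q}\leq\|x\|_{\ell^p}^{p/q}\,\|x\|_{\ell^\infty}^{1-p/q}\qquad(p<q).$$
Every solid scale with two levels is interpolating.

**Theorem 1.** *Let $\mathcal{P}$ be the hierarchy of a solid scale over $I$.*

1) *If the scale is strict and interpolating, then $\mathcal{P}\cong\mathcal{A}_I$.*
2) *If $\mathcal{P}\cong\mathcal{A}_I$, then the scale is strict and interpolating.*

The proof rests on Theorem 2 below, which we prove independently in Section V. For Banach spaces $X$ and $Y$, we call $X$ and $Y$ the *sides* of the disjoint union $X\sqcup Y$. A *region* is an open subset of $X\sqcup Y$ that meets each side in a nonempty connected set.

A *frame* of an effective Banach space $X$ consists of a computable unit vector $\xi$, a regular linear functional $\lambda$ with $\lambda(\xi)=1$, a computable $\zeta\in\ker\lambda$ of norm $3$, and the information whether $\dim X=2$. A framed space has dimension at least two. In our applications, two real coordinates provide a frame.

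**Theorem 2.** *Let $X,Y,Z$ be effective Banach spaces, with $X$ and $Y$ framed. Let $u_*:X\sqcup Y\to Z$ be regular on each side, and assume that the preimage of every open ball is empty or a region. For every rational $\epsilon>0$, there is an isomorphism $\Phi:X_\mu\to Y_\mu$ with*
$$\|u_*(\Phi(x))-u_*(x)\|\leq\epsilon\qquad(x\in X_\mu).$$
*Programs for $\Phi$ and $\Phi^{-1}$ can be computed from these data.*

Taking $u_*=0$ shows that every single level of a solid scale is isomorphic to $\mathbb{C}_\mu$. The content of Theorem 1 is that one map serves all levels.

Fix a solid scale with hierarchy $\mathcal{P}$. Let $V$ be the complex weighted $\ell^1$-space with norm
$$\|v\|_V:=\sum_m|v_m|\,\|e_m\|_{\max I_m}.$$
From $\omega$ we can compute $C_\omega$ with $\|v\|_\omega\leq C_\omega\|v\|_V$. Thus $V$ embeds computably into every level.

A *block sequence* $f=(f_n)$ is a computable sequence of nonzero, nonnegative rational vectors in $c_{00}$, each supported to the right of its predecessor. Let $\mathcal{P}[f]$ consist of the elements of $\mathcal{P}$ of the form $\sum_n b_nf_n$, $b_n\in\mathbb{C}$, with the inherited realizers.

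**Lemma 2.** *For every block sequence $f$, we have $\mathcal{P}\times\mathcal{P}[f]\cong\mathcal{P}$. In particular, $\mathcal{P}\times\mathcal{P}\cong\mathcal{P}$.*

*Proof (Lemma 2).* Partition $\mathbb{N}$ into consecutive finite intervals $J_n\supseteq\operatorname{supp}f_n$. Apply Theorem 2 to $X=\mathbb{C}^{J_n}\times\mathbb{C}$, $Y=\mathbb{C}^{J_n}$, and $Z=\mathbb{R}^{J_n}$ with the maximum norm, where
$$u_*(x,b)=|x|+|b|f_n,\qquad u_*(y)=|y|.$$
Both sides map onto the closed positive orthant. On each side, the preimage of a ball is a continuous image of the product of a convex set and a torus, hence connected.

Choose the errors $\epsilon_n$ so small that the vector $d$ with constant value $\epsilon_n$ on $J_n$ is computable in $V$. Applying the resulting isomorphisms blockwise gives a bijection $(x,z)\mapsto y$ on coordinatewise computable sequences, where $z=\sum_n b_nf_n$. It is computable on coordinates in both directions, and
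$$|y|\leq|x|+|z|+d,\qquad |x|+|z|\leq|y|+d.$$
By solidity, these inequalities translate tail moduli in both directions at every level. For the last claim, take $f_n=e_n$. □

We next introduce a reference hierarchy that depends only on $I$. For $\omega\in I_n$, put
$$\theta_{n,\omega}:=2^{-n\,|\{\tau\in I_n:\ \tau<\omega\}|},$$
so that $2^{-n^2}\leq\theta_{n,\omega}\leq1$. Level $\omega$ of the hierarchy $\mathcal{W}$ consists of the computable complex sequences $(z_n)$ for which $|z_n|/\theta_{n,\omega}\to0$ effectively. Here and in the next definition, a realizer consists of programs for the sequence and for the moduli involved.

**Definition 4** (Series hierarchy)**.** *Let either $V_n=V$ for all $n$, or $V_n=\mathbb{C}f_n$ for a block sequence $f$. Given uniformly computable constants $\kappa_{n,\omega}\geq0$ for $\omega\in I_n$, put*
$$\|v\|_{n,\omega}:=\|v\|_\omega+\kappa_{n,\omega}\|v\|_0.$$
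*Level $\omega$ of the associated* series hierarchy *consists of the computable sequences $(v_n)$ in $V$, with $v_n\in V_n$, such that $\sum_n v_n$ converges effectively in $E^\omega$ and $\|v_n\|_{n,\omega}\to0$ effectively. With $\gamma_n:=2^{-n^2-3n}$, we call it* steep *if*
$$\|v\|_{n,\tau}\leq\gamma_n\|v\|_{n,\omega}\qquad(v\in V_n,\ \ \tau<\omega\text{ in }I_n).\tag{2}$$

**Lemma 3.** *Every steep series hierarchy is isomorphic to $\mathcal{W}$.*

*Proof (Lemma 3).*

*Step 1: detecting convergence term by term.* Let $\chi_{\omega,j,n}(y)$ be the minimum of $\phi(\|y-c\|_\omega/\rho)$ over the balls $B(c,\rho)$ enumerated within $n$ steps into the $j$th singular covering of $E^\omega_\mu$. Let it be $1$ if there are none. This function vanishes on those balls and equals $1$ outside the concentric balls of twice the radius. For $s\in V$, $v\in V_n$, and $\omega\in I_n$, define
$$L_{\omega,j,n}(s,v):=\|v\|_\omega\int_0^1\chi_{\omega,j,n}(s+tv)\,dt,$$
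$$g_{n,\omega}(s,v):=\|v\|_{n,\omega}+\sum_{j=1}^n\min\{2^{-j},\,2^nL_{\omega,j,n}(s,v)\}.$$
These functions are uniformly computable, and
$$\|v\|_{n,\omega}\leq g_{n,\omega}(s,v)\leq(1+n2^n)\|v\|_{n,\omega}\leq4^n\|v\|_{n,\omega}.\tag{3}$$

Let $(v_n)$ be a computable sequence with $v_n\in V_n$, and put $s_n=v_0+\dots+v_{n-1}$. We claim that $(v_n)$ belongs to level $\omega$ if and only if $g_{n,\omega}(s_n,v_n)\to0$ effectively, and that the moduli can be computed from each other.

Suppose that $(v_n)$ belongs to level $\omega$, and let $J$ be given. For each $j\leq J$, search for a ball of the $j$th covering that contains $\lim s_n$. Compute an index beyond which these balls have been enumerated and contain all $s_n$. Beyond that index, convexity gives $L_{\omega,j,n}(s_n,v_n)=0$ for $j\leq J$. Hence $g_{n,\omega}(s_n,v_n)\leq\|v_n\|_{n,\omega}+2^{-J}$.

Conversely, suppose that $g_{n,\omega}(s_n,v_n)<2^{-j}$ for all $n\geq N$, where $N\geq j\geq1$ and $\omega\in I_N$. Then $L_{\omega,j,n}(s_n,v_n)<2^{-n-j}$ for these $n$. Consider the polygon through $s_N,\dots,s_m$. Its part outside the doubled balls of the $j$th covering has $\omega$-length at most $2^{-j}$.

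The function $y\mapsto\|y-s_N\|_\omega$ is $1$-Lipschitz. It maps that part of the polygon to a set of measure at most $2^{-j}$, and the doubled balls to a set of measure at most $4\cdot2^{-j}$. On the polygon, it takes every value between $0$ and $\|s_m-s_N\|_\omega$. Therefore
$$\|s_m-s_N\|_\omega\leq5\cdot2^{-j}\qquad(m\geq N).$$
Together with (3), this proves the claim.

*Step 2: combining the levels into one number.* Put $\delta_n:=2^{-n^2-n}$ and, suppressing the arguments of $g$,
$$G_n(s,v):=\delta_n\min\{1,\|v\|_V\}+g_{n,0}+\sum_{\sigma\in I_n\setminus\{0\}}\theta_{n,\sigma}\min\{1,g_{n,\sigma}\}.$$
By (2) and (3), we have $g_{n,\tau}\leq\delta_ng_{n,\omega}$ for $\tau<\omega$ in $I_n$. Divide $G_n$ by $\theta_{n,\omega}$. Each level below $\omega$ then contributes at most $2^{-n}g_{n,\omega}$. Each level above $\omega$ contributes at most $2^{-n}$, and so does the first term. Thus
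$$\min\{1,g_{n,\omega}\}\leq\frac{G_n}{\theta_{n,\omega}}\leq2g_{n,\omega}+(n+1)2^{-n}.\tag{4}$$

*Step 3: changing coordinates.* For $v\neq0$, the function $t\mapsto G_n(s,tv)$ is a continuous, strictly increasing bijection of $[0,\infty)$. Hence
$$F_{n,s}(v):=G_n(s,v)\,v/\|v\|_V,\qquad F_{n,s}(0):=0,$$
is a bijection of $V_n$.

Both $F_{n,s}$ and its inverse are computable, uniformly in $n$ and $s$. At a nonzero argument, the inverse is found by solving a strictly monotone equation. Moreover,
$$\delta_n\min\{1,\|v\|_V\}\leq G_n(s,v)\leq C_n'\|v\|_V$$
with computable $C'_n$. So, for any requested precision, we either certify that the argument is nonzero or may return $0$.

Theorem 2, with $u_*$ the norm on each side, gives isomorphisms $\Phi_n:(V_n)_\mu\to\mathbb{C}_\mu$ that change the norm by at most $\delta_n$. Define
$$z_n:=\Phi_n(F_{n,s_n}(v_n)).$$
Since $s_n$ depends only on earlier terms, $(v_n)\mapsto(z_n)$ is a bijection on computable sequences and is computable in both directions. The numbers $|z_n|/\theta_{n,\omega}$ and $G_n(s_n,v_n)/\theta_{n,\omega}$ differ by at most $2^{-n}$. By (4) and Step 1, this bijection translates realizers in both directions at every level. □

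*Proof (Theorem 1).*

By Theorem 2 with $u_*=0$, the coefficients $(x_0,z_1)\in\mathbb{R}^3$ of a periodic function can be encoded isomorphically as one complex coefficient. This does not affect the tails. We may therefore identify $\mathcal{A}_I$ with the hierarchy of the solid scale $\sum_{m\geq1}m^\omega|z_m|$, which is strict and interpolating.

*Statement 1.* It suffices to prove $\mathcal{P}\cong\mathcal{W}$, since this also applies to $\mathcal{A}_I$.

We first find a copy of $\mathcal{W}$ inside $\mathcal{P}$. Beyond any given coordinate, there is a nonzero nonnegative rational vector $f_n$ with
$$\|f_n\|_\tau<\gamma_n\|f_n\|_\omega\qquad(\tau<\omega\text{ in }I_n).\tag{5}$$
This is trivial if $I_n=\{0\}$. Otherwise, let $\sigma$ be the least positive element of $I_n$. By strictness, solidity, and the equivalence of norms in finite dimension, the ratio $\|x\|_\sigma/\|x\|_0$ is unbounded on such vectors. If it is large enough, (5) holds for $\tau=0$. For $\tau>0$, use (1) with $\epsilon=\gamma_n/2$. A large ratio ensures $C\|x\|_0<\|x\|_\sigma/2\leq\|x\|_\tau/2$, which gives (5).

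Searching for these vectors yields a block sequence $f$. By (5), $\mathcal{P}[f]$ is a steep series hierarchy with $\kappa_{n,\omega}=0$. Lemmas 2 and 3 give
$$\mathcal{P}\cong\mathcal{P}\times\mathcal{W}.\tag{6}$$

Next, we exhibit $\mathcal{P}$ as a factor of $\mathcal{W}$. Take $V_n=V$ and $\kappa_{n,0}=0$. For consecutive $\tau<\omega$ in $I_n$, take $C$ from (1) with $\epsilon=\gamma_n$, and put
$$\kappa_{n,\omega}:=(C+\kappa_{n,\tau})/\gamma_n.$$
Then (2) holds, so the resulting series hierarchy $\mathcal{C}$ is isomorphic to $\mathcal{W}$. Addition and subtraction in $\mathcal{C}$ are morphisms. So is the additive map $Q:\mathcal{C}\to\mathcal{P}$, $Q(v):=\sum_n v_n$.

Choose a computable decreasing sequence of rationals $\eta_n>0$ with $\kappa_{n,\omega}\eta_n\leq2^{-n}$ for all $\omega\in I_n$. For $x\in E^0_\mu$, put $T_0x:=0$ and, for $n\geq1$,
$$(T_nx)_m:=\begin{cases}x_m,&m<n,\\ x_m\,\phi(\|x-P_mx\|_0/\eta_n),&m\geq n.\end{cases}$$
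A realizer of $x$ bounds the support of $T_nx$, so $T_nx$ is computable in $V$. By solidity,
$$\|x-T_nx\|_0\leq2\eta_n,\qquad\|x-T_nx\|_\omega\leq\|x-P_nx\|_\omega$$
for $n\geq1$ and $x\in E^\omega_\mu$. Hence $S(x):=(T_{n+1}x-T_nx)_n$ is a morphism $\mathcal{P}\to\mathcal{C}$ with $QS=\mathrm{id}$.

Let $\mathcal{K}$ be the kernel of $Q$, with the inherited realizers. The morphisms $v\mapsto(Qv,\,v-SQv)$ and $(x,k)\mapsto Sx+k$ are mutually inverse. Thus $\mathcal{W}\cong\mathcal{C}\cong\mathcal{P}\times\mathcal{K}$. By (6) and Lemma 2,
$$\mathcal{P}\cong\mathcal{P}\times\mathcal{W}\cong\mathcal{P}\times\mathcal{P}\times\mathcal{K}\cong\mathcal{P}\times\mathcal{K}\cong\mathcal{W}.$$

*Statement 2.* Let $\Phi:\mathcal{P}\to\mathcal{A}_I$ be an isomorphism. After a translation, we may assume $\Phi(0)=0$. By Ceitin's theorem, $\Phi$ and $\Phi^{-1}$ are effectively continuous at every level, uniformly in the level. If some positive level of $\mathcal{P}$ had the topology of level $0$, the same would hold in $\mathcal{A}_I$. Hence the scale is strict.

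Given $\tau<\omega$ and $\epsilon$, compute rationals $a,b>0$ such that, on computable points of the respective levels,
$$\|x\|_\omega\leq a\Rightarrow\|\Phi x\|_\omega\leq1,\qquad\|y\|_\tau\leq b\Rightarrow\|\Phi^{-1}y\|_\tau\leq\epsilon a.$$
Using (1) in $\mathcal{A}_I$ and continuity at level $0$, compute $c>0$ such that $\|x\|_\omega\leq a$ and $\|x\|_0\leq c$ together imply $\|\Phi x\|_\tau\leq b$. They then imply $\|x\|_\tau\leq\epsilon a$. By homogeneity and density, (1) holds in $\mathcal{P}$ with $C=\epsilon a/c$. □

We return to the objects of [1]. The *degree of smoothness* $\Omega(f)$ is the supremum of those $\omega$ for which $\sum_m m^\omega|z_m|$ is finite. The *degree of decay* $\Psi(x)$ is the infimum of those $p\geq1$ for which $\sum_m|x_m|^p$ is finite. The *restricted numberings* $\mathsf{N}_{\mathbb{A},\tau|\omega}$ and $\mathsf{N}_{\ell,\tau|\omega}$ describe the elements of one level by realizers of a strictly weaker level.

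**Corollary 1.** *With the conventions $1/0=\infty$ and $1/\infty=0$, the following hold.*

1) *There is a bijection $\Phi:\mathbb{A}^0_\mu\to\ell^\infty_\mu$ that restricts, uniformly in $\omega\in\mathbb{Q}_{\geq0}$, to isomorphisms $\mathbb{A}^\omega_\mu\to\ell^{1+1/\omega}_\mu$. For all $f\in\mathbb{A}^0_\mu$,*
$$\Psi(\Phi(f))=1+1/\Omega(f).$$
2) *For every computable increasing bijection $\alpha$ of $\mathbb{Q}_{\geq0}$, some permutation of $\mathbb{A}^0_\mu$ restricts to isomorphisms $\mathbb{A}^\omega_\mu\to\mathbb{A}^{\alpha(\omega)}_\mu$ for all $\omega$.*
3) *All restricted numberings of both families define isomorphic numbered sets.*

*Proof (Corollary 1).* Apply Theorem 1 to the scale $\ell^{1+1/\omega}$, to the scale $\sum_m m^{\alpha(\omega)}|z_m|$, and to the relevant two-level scales, respectively.

For the formula, apply (1) to tails. It shows that an element of $E^0_\mu\cap E^\omega$ lies in $E^\tau_\mu$ for all $\tau<\omega$. Each critical exponent is therefore determined by the set of levels at which the signal has a realizer, and $\Phi$ preserves this set. □

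The level $p=1$ can be included by taking $I=\mathbb{Q}\cap[0,1]$ and $p=1/\omega$ instead. The decreasing function in Statement 1 exchanges upper and lower limits, which accounts for the complementary arithmetical classes of $\Omega$ and $\Psi$. Statement 2 shows that the hierarchy retains the order of its levels but not their numerical values.

## V. THE CONTROLLED CHANGE OF DIMENSION

We now prove Theorem 2. The construction pairs small subsets of $X$ with small subsets of $Y$ until every computable point lies in arbitrarily small pairs. These permanent pairs are the *cells* defined below. Temporary *ribbons* ensure that cells created near a given point on one side stay close together on the other.

Write points of either side as $t\xi+w$ with $w\in\ker\lambda$. Put $\nu(w):=\|w\|$ on a side of dimension at least three, and $\nu(s\zeta):=3s$ on a side of dimension two. Equip $\mathbb{R}^2$ with the maximum norm. We use two regular *model maps* on $X\sqcup Y$:
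$$\pi_{\mathrm{c}}(x):=\|x\|\in\mathbb{R},\qquad\pi_{\mathrm{r}}(t\xi+w):=\big(t,\ \nu(w+\zeta)-3\big)\in\mathbb{R}^2.$$
Both have the following property.

**(M)** The preimage of an open ball contained in $B(0,2)$ is empty or a region. For $1\leq R'<R\leq2$, the set $\{R'<\|\pi\|<R\}$ is a region.

For $\pi_{\mathrm{c}}$, this holds because spheres are connected in dimension at least two. The map $\pi_{\mathrm{r}}$ is a linear isomorphism in dimension two. In higher dimension, the preimage of a set $D\subseteq B(0,2)$ is homeomorphic to the product of $D$ and the unit sphere of $\ker\lambda$, which is connected.

**Definition 5** (Patch)**.** *A* patch *consists of a fixed map $u$ on $X\sqcup Y$, a fixed* budget *$\beta>0$, a variable* radius *$R$, and a variable finite family of open balls $B(z,\rho)$ in the target space of $u$. The balls have rational centers and radii. Each is* interior, *meaning $\|z\|+\rho<R$. Any two are* separated, *meaning $\|z-z'\|>\rho+\rho'$.*

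*The* body *of the patch is $\{\|u\|\leq R\}$. Its* rooms *are the preimages of its balls. Its* load *is $2-R$ plus the sum of the diameters of its balls. There are three kinds of patches.*

- *The* root *has $u=u_*$, $\beta=\epsilon$, and $R=\infty$. We omit the term $2-R$ from its load.*
- *A* cell *has $u=\pi_{\mathrm{c}}\circ h^{-1}$, where $h$ is a deformation on each side. The two points $h(0)$ are its* centers.
- *A* ribbon *has $u=\pi_{\mathrm{r}}\circ h^{-1}$, with $h$ as before.*

*Cells and ribbons have $\beta\leq1/2$ and start with $R=2$.*

We maintain a finite collection of patches, including the root, subject to two invariants.

**(I1)** Every load is smaller than the corresponding budget. In particular, $R>1$.

**(I2)** For any two patches, either the bodies are disjoint, or the body of one lies in a room of the other. In the second case, we say that the latter *encloses* the former.

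We keep a record of which alternative of (I2) holds, and for which room. To *trim* a cell is to decrease its radius so slightly that all its balls remain interior.

In the next two lemmas, the patches are divided into *old* and *young* ones. The root is old, and no young patch encloses an old one. We are given a rational vector $a$ on one side and a rational $r>0$. For a patch $b$, let $L_b\geq1$ be a rational Lipschitz constant of its map.

**Lemma 4.** *Assume that the load of each old patch $b$ is smaller than $\beta_b-10L_br$. We can effectively modify the old patches, preserving the invariants and raising the load of $b$ by at most $10L_br$, and compute an effectively open region $O\supseteq\bar B(a,3r)$ such that*

1) *for each old patch, $O$ misses its body or lies in one of its rooms;*
2) *the body of each young patch misses $O$ or lies in $O$.*

*No new enclosure between patches arises.*

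*Proof (Lemma 4).* Start with $O=X\sqcup Y$. Process the old patches, taking enclosing patches before enclosed ones. We maintain Statement 1 for the processed patches and Statement 2 for all others. The set $O$ only shrinks.

If the body of the next patch $b$ misses $O$, do nothing. Otherwise, it lies in $O$. Add a ball $D$ of radius $4L_br$ that contains $u(\bar B(a,3r))$. For each other ball and a small $\eta>0$, we can certify either that it is separated from $D$ or that $\|z-z'\|<\rho+\rho'+\eta$. In the second case, both balls lie in
$$B\Big(\frac{\rho z+\rho'z'}{\rho+\rho'},\ \rho+\rho'+\eta\Big).$$
Replace them by this ball and call it $D$. Repeat until $D$ is separated from all other balls. For small enough $\eta$, the load has risen by less than $9L_br$.

*Case 1: $D$ is interior.* Replace $O$ by $u^{-1}(D)$. This is a region by (M), or by the hypothesis on $u_*$. Every former room lies in a present room, so (I2) persists. An unprocessed body misses the body of $b$ or lies in one of its rooms. Hence it misses the new $O$ or lies in it.

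*Case 2: $D$ is not interior.* Then $b$ is not the root. Associate the interval $[\|z\|-\rho,\|z\|+\rho]$ with each ball. In the union of these intervals, let $l$ be the left endpoint of the component that contains the interval of $D$. Choose a rational $R'$ slightly below $\min\{l,R\}$ and outside all intervals. Make $R'$ the new radius, and discard all balls whose intervals lie above $R'$.

If $l<R$, the discarded intervals cover $[l,R]$. So the load rises by an arbitrarily small further amount, and $R'>1$. Bodies that lay in discarded rooms now miss the body of $b$, and (I2) persists.

Remove the new body of $b$ from $O$. The result is a region by (M) and Lemma 1, with $N=\{\|u\|<R\}$. It still contains $\bar B(a,3r)$. Every unprocessed body lies in the removed set or misses it, which preserves Statement 2. □

**Lemma 5.** *In the situation produced by Lemma 4, assume that all young patches are cells. Assume that the body of each young cell $c$ has diameter at most $d_c$ on both sides, for known rationals with $\sum_c d_c\leq r/2$. After trimming young cells by arbitrarily small amounts, we can effectively add either a cell or a ribbon, as desired, preserving the invariants, such that*

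1) *its body lies in $O$, and its load is at most half its budget $\beta$;*
2) *its map $u$ satisfies $\|u\|<1$ on $\bar B(a,r)$;*
3) *for a ribbon, $u^{-1}(D)$ has diameter at most $6r$ on both sides whenever $D\subseteq B(0,2)$ is a ball of diameter at most $\beta$.*

*Proof (Lemma 5).* By symmetry, assume $a\in X$. Consider the young cells in $O$ that no young cell encloses. Their bodies are pairwise disjoint. If $p_c$ denotes the $X$-center of $c$, the intervals $[\|p_c-a\|-d_c,\|p_c-a\|+d_c]$ have total length at most $r$. Find rationals $r<r'<r''<3r$ such that $[r',r'']$ misses all of them.

Each of these cells is then either *inner*, with its $X$-part in $B(a,r')$, or *outer*, with its $X$-part outside $\bar B(a,r'')$. Trim all of them, and remove the trimmed outer bodies from $O$. By Lemma 1, this leaves an effectively open region $O'$. It contains $B(a,r'')$ and the untrimmed inner bodies. Let $(p_j,q_j)\in X\times Y$, $1\leq j\leq m$, be the centers of the inner cells.

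Let $\pi$ be the desired model map. Choose rationals $0<\delta<1<M$ such that, on both sides, $\|\pi\|<1$ on $B(0,\delta)$, and $\|\pi(t\xi+w)\|\leq2$ implies $|t|+\|w\|<M$. Choose distinct rationals $t_j\in(0,\delta)$. The points $\pi(t_j\xi)$ are distinct and do not depend on the side. We define a deformation $g$ on each side.

- On $X$, a radial deformation followed by a translation carries $B(0,\delta)$ onto $B(a,r')$ and $B(0,M)$ onto $B(a,r'')$. Compose it with a deformation from Lemma 1 inside $B(a,r')$ to obtain $g(t_j\xi)=p_j$.
- On $Y$, a similarity followed by a deformation from Lemma 1 inside $O'$ gives $g_0$ with $g_0(B(0,M))\subseteq O'$ and $g_0(t_j\xi)=q_j$. Choose a rational $0<\beta\leq1/2$ with $\operatorname{Lip}(g_0)\beta(1+2M)\leq r$. Put $g(t\xi+w):=g_0(t\xi+\beta w)$.

Choose separated interior balls $D_j$ centered at $\pi(t_j\xi)$, with total diameter at most $\beta/2$.

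For each inner cell, conjugate a radial deformation by the map $h$ of that cell. This shrinks the trimmed body as close to the centers as we wish, while fixing everything outside the untrimmed body. Let $k$ be the composition of these maps. Using the known Lipschitz constants, choose it so that
$$u:=\pi\circ g^{-1}\circ k$$
sends the $j$th trimmed inner body into $D_j$. Add the patch with map $u$, budget $\beta$, and balls $D_j$.

The map $k$ preserves $O'$, $B(a,r')$, and $B(a,r'')$, and it moves points by at most $r/2$. Statements 1 and 2 follow, and the new body even lies in $O'$. In Statement 3, the $X$-part of $u^{-1}(D)$ lies in $B(a,r'')$. The $Y$-part of $g(\pi^{-1}(D))$ has diameter at most $r$, so that of $u^{-1}(D)$ has diameter at most $2r$.

For the new patch and an old one, (I2) follows from Lemma 4. A young body either lies in a trimmed inner body, hence in a new room, or misses $O'$. □

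*Proof (Theorem 2).*

*Requirements.* List all pairs consisting of a side and a program, so that each pair occurs infinitely often. We call the $i$th entry *requirement $i$*. It is *idle*, in *phase 1*, in *phase 2*, or *done*. Initially, all requirements are idle, and the only patch is the root, with no balls.

When $i$ enters a phase at stage $s\geq1$, it declares all existing patches old. It then chooses a power of two $r_i$ such that
$$10L_br_i\leq2^{-s}\beta_b/4\ \text{ for every old }b,\qquad 6r_i\leq2^{-i-2}\tilde r.\tag{7}$$
Here $\tilde r$ is the smallest value chosen earlier by any requirement, or $1$ if there is none.

Requirement $i$ *needs attention* at stage $s$ if it is idle. It also needs attention if it is in a phase and its program, asked for precision $r_i/2$, returns a vector $a$ within $s$ steps. In phase 2, we additionally require that $\|u(a)\|<1$ be certified within $s$ steps, where $u$ is the map of the ribbon of $i$.

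*Stage $s$.* Take the least $i$ that needs attention. Make every $j>i$ idle unless it is done, and delete its ribbon if it has one. If $i$ is idle, it enters phase 1. Otherwise, apply Lemmas 4 and 5 with $a$, $r_i$, and the old patches of $i$. Trim each cell by at most $2^{-s}/4$ times its budget.

- In phase 1, add a ribbon. Then $i$ enters phase 2.
- In phase 2, add a cell $c_i$ and delete the ribbon. Then $i$ is done forever.

*The lemmas apply.* We argue by induction over the stages. At most one phase is entered per stage, and each entry leads to at most one use of Lemma 4. By (7), the load of any patch, including any pending increase, stays below
$$\frac\beta2+2\sum_{s\geq1}2^{-s}\frac\beta4=\beta.$$

In phase 2, the region $O$ contains $a$, which lies in the body of the ribbon. Hence $O$ lies in a room of the ribbon. By Lemma 5, the body of $c_i$ has diameter at most six times the phase-1 value of $r_i$ on both sides. By (7), this is at most $2^{-i}$.

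When $i$ applies the lemmas, its young patches are cells $c_j$ with $j>i$. Each such $j$ entered phase 1 after $i$ entered its current phase. By (7), the diameter of $c_j$ is at most $2^{-j-2}r_i$, and these bounds sum to at most $r_i/2$. Moreover, every old patch of $i$ was old for $j$. Hence $c_j$ encloses none of them. This verifies all hypotheses.

*Every computable point is reached.* After it is made idle for the last time, a requirement receives attention at most three times. By induction, every requirement receives attention only finitely often.

Suppose that the program of $i$ realizes a point $x$ on its side. The vectors $a_1,a_2$ that it returns in the two phases differ by at most the phase-1 value of $r_i$. By Lemma 5, the additional test in phase 2 eventually succeeds. Thus $i$ is eventually done, and $x$ lies in the open set
$$C_i:=\{\|u_{c_i}\|<1\}.$$
For every cell, this set contains the centers $p_i\in X$ and $q_i\in Y$, and it remains in the body forever.

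*The isomorphism.* If $C_i$ and $C_j$ meet, then by (I2) one body contains the other. Therefore
$$\|p_i-p_j\|,\ \|q_i-q_j\|\leq\max\{2^{-i},2^{-j}\}.\tag{8}$$
Every $x\in X_\mu$ lies in infinitely many $C_i$. Along these indices, $p_i\to x$. By (8), the points $q_i$ converge to a point $\Phi(x)$ with $\|\Phi(x)-q_i\|\leq2^{-i}$. This point depends only on $x$. From a realizer of $x$ we can find arbitrarily large such indices, so $\Phi:X_\mu\to Y_\mu$ is computable. Define $\Phi':Y_\mu\to X_\mu$ symmetrically.

Let $y=\Phi(x)$, and suppose $y\in C_j$. Since $C_j$ is open, it contains $q_i$ for all large $i$ with $x\in C_i$. For these $i$, (8) applies, and in the limit $\|x-p_j\|\leq2^{-j}$. Hence $\Phi'(y)=x$. By symmetry, $\Phi'=\Phi^{-1}$.

Finally, (I2) places $p_i$ and $q_i$ in a common room of the root. By (I1), we have $\|u_*(p_i)-u_*(q_i)\|\leq\epsilon$. Passing to the limit gives the required estimate. Every step was effective in the given data. □

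## VI. CONCLUSION

For solid scales of complex sequence spaces with a weakest level, strictness and a computable interpolation inequality characterize the Wiener hierarchy up to isomorphism. Within this class, the structure of algorithmic information depends only on the computably ordered set of levels. It does not depend on whether the levels measure smoothness or decay, or on whether their embeddings are compact. Any statement about verifiability that is invariant under isomorphisms of hierarchies needs to be proved for only one such scale.

The isomorphisms need not preserve linear operations or norms, and we give no bound on their running time. The theorem thus concerns what a digital twin can verify in principle. It remains open whether solidity can be dropped, how scales with several independent parameters are classified, and which distinctions reappear under bounds on computing time.

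## REFERENCES

[1] Y. N. Böck, H. Boche, and F. H. P. Fitzek, "Continuously ordered hierarchies of algorithmic information in digital twinning and signal processing," arXiv preprint, May 2025.

[2] C. Bessaga and A. Pełczyński, *Selected Topics in Infinite-Dimensional Topology*. Warsaw: PWN, 1975.

[3] J. J. Dijkstra and J. Mogilski, "The topological product structure of systems of Lebesgue spaces," *Math. Ann.*, vol. 290, 1991.

[4] V. P. Orevkov, "A constructive mapping of the square onto itself displacing every constructive point," *Soviet Math. Dokl.*, vol. 4, 1963.

[5] K. Weihrauch, "Computable paths intersect in a computable point," arXiv:1708.07460.

[6] T. Kihara, "The Brouwer invariance theorems in reverse mathematics," arXiv:2002.10715.

[7] I. D. Zaslavskii and G. S. Ceitin, "On singular coverings and related properties of constructive functions," *Trudy Mat. Inst. Steklov*, vol. 67, 1962.

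[8] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Berlin: Springer, 1987.

[9] K. Kawamura, M. Levin, and E. D. Tymchatyn, "A characterization of 1-dimensional Nöbeling spaces," *Topology Proc.*, vol. 22, 1997.

[10] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*. Berlin: Springer, 1989.

[11] G. S. Ceitin, "Algorithmic operators in constructive metric spaces," *Trudy Mat. Inst. Steklov*, vol. 67, pp. 295–361, 1962.
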